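\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}

\title{With Two Steps of Delay, H-Infinity Optimal\\
Diagonal Matching Is Almost Never Rational\\
Unless One Frequency Sets the Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Megretski constructed symmetric two-by-two H-Infinity model matching
problems with rational data whose optimal diagonal solution is not
rational. We show that this behavior is typical, for any number
$m\ge2$ of diagonal entries, when the control channel contains a delay
of at least two steps or, more generally, a scalar factor with at
least two zeros in the unit disc. Every such problem lies in an
explicit finite-dimensional family in which, for almost every
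well-posed member, either no optimal solution is rational or the
optimal cost equals the trivial bound given by a single frequency.
The second alternative cannot be removed.
\end{abstract}

\subsection*{Notation and terminology}
Let $\mathbb D$ be the open unit disc, $\mathbb T$ the unit circle, and
$\mathbb P$ the Riemann sphere. The variable $w$ represents a unit
delay. As in \cite{Meg}, $\mathbf H^\infty$ consists of the bounded
analytic functions on $\mathbb D$ which are {\sl real symmetric}, i.e.
$G(\bar w)=\overline{G(w)}$, and $\mathbf{RA}$ consists of its rational
elements. The same symbols are used for matrices of such functions.
The {\sl order} of a rational matrix is its McMillan degree, and
$\mathcal D$ is the set of diagonal $m$-by-$m$ matrices over
$\mathbf H^\infty$. Integrals are taken with respect to normalized
Lebesgue measure on $\mathbb T$, and $H^1$ is the usual Hardy space.

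We write $M^T$ for the transpose of a matrix $M$, $M'$ for its
conjugate transpose, $\sigma_{\max}(M)$ for its largest singular value,
and $\|M\|_1$ for the sum of its singular values. For a meromorphic
function $G$, $\dot G$ is the derivative, $\ord_zG$ is the order of
vanishing at $z$, and
\[ \tilde G(w)=G(1/w)^T. \]
Thus $\tilde G=G'$ on $\mathbb T$ when $G$ is real symmetric. We put
$t=w+1/w$, so that $\mathbb C(t)$ is the field of scalar rational
functions satisfying $\tilde G=G$.

A subset of $\mathbb R^n$ is {\sl thin} when it is covered by the zero
sets of countably many non-zero polynomials. A thin set has measure
zero and is of the first category.

\section{Introduction}
Let $L_0,L_1,L_2\in\mathbf{RA}$ have dimensions $p$-by-$d$, $p$-by-$m$,
and $m$-by-$d$. We consider the diagonal model matching problem
\begin{equation}\label{prob}
\gamma_*=\min_{Q\in\mathcal D}\|L_0+L_1QL_2\|_\infty
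\end{equation}
under the {\sl well-posedness} condition
\begin{equation}\label{wp}
L_1(w)'L_1(w)>0,\quad L_2(w)L_2(w)'>0\qquad(w\in\mathbb T),
\end{equation}
which ensures that the minimum is attained. Problems of this kind
arise from the Youla parameterization in those cases where
decentralized feedback design is convex \cite{RL}.

Without the diagonal constraint there is always a rational optimal
solution. For nested structures, Scherer \cite{Sch} showed that all
suboptimal levels are reached by controllers whose order is bounded
independently of the level. In the opposite direction, Stoustrup and
Niemann \cite{SN} exhibited decentralized feedback problems in which
near-optimal controllers have unbounded order. Megretski \cite{Meg},
answering a question of Lall, showed that the convex problem
(\ref{prob}) need not have a rational solution. His basic example is
\begin{equation}\label{meg}
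L_0=I+0.5wJ,\quad L_1=w^2J,\quad L_2=I,\qquad
J=\begin{bmatrix}0&1\\1&0\end{bmatrix},
\end{equation}
and his general family replaces $0.5w$ and $w^2$ by other scalar
functions.

These examples are very special. Their data commute with $J$, which
reduces (\ref{prob}) to scalar interpolation with values in a lens, and
the solution fails to be rational because the lens has corners. A small
perturbation of the data destroys this reduction. The examples
therefore leave open the possibility that a rational solution exists
for all data outside a negligible set.

We show that the opposite is true, provided that a scalar factor such
as the $w^2$ in (\ref{meg}) is retained. Apart from the problems whose
cost is determined at one frequency, it is the problems with a
rational solution which form a negligible set. This holds for every
$m\ge2$ and all $p,d\ge m$. We are not aware of an earlier genericity
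result for (\ref{prob}).

The optimal solution is not computed. We suppose that it is rational,
of bounded order, on an open set of data, and count its infinitesimal
deformations. This strategy is borrowed from Clemens' work on curves in
generic hypersurfaces \cite{Cle}. The count uses the vector bundle
associated with a transfer matrix \cite{MH,For}. It requires the
deformations to span a sufficiently large space, which we derive from
convexity in the spirit of Lempert's analysis of extremal discs
\cite{Lem}. The unknown order of the solution cancels from the final
inequality.

\section{Main Results}
Minimizing separately at each frequency, over complex diagonal
matrices $X$, gives the lower bound
\begin{equation}\label{g0}
\gamma_0=\max_{w\in\mathbb T}\ \min_{X}\
\sigma_{\max}\bigl(L_0(w)+L_1(w)XL_2(w)\bigr)\le\gamma_*.
\end{equation}
The inequality $\gamma_*>\gamma_0$ says that causality of $Q$ has a
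price. In example (\ref{meg}), $\gamma_0=1$ and $\gamma_*=\sqrt2$.

We need a standard form of the optimality conditions (compare
\cite{HM}). Let $Q\in\mathbf{RA}\cap\mathcal D$, $T=L_0+L_1QL_2$, and
$\gamma=\|T\|_\infty$. A {\sl certificate} for $T$ is a non-zero,
integrable, real symmetric $d$-by-$p$ matrix function $Z$ on
$\mathbb T$ such that
\begin{gather}
h_i:=w^{-1}[L_2ZL_1]_{i,i}\in H^1\qquad(i=1,\dots,m),\label{c1}\\
\re\tr(ZT)=\gamma\|Z\|_1\qquad\text{a.e. on }\mathbb T.\label{c2}
\end{gather}

\begin{lem}\label{lem1}
If $T$ has a certificate, then $Q$ is optimal. If $Q$ is optimal and
$\gamma>\gamma_0$, then $T$ has a certificate, and the vector
$h=(h_i)$ is non-zero for every certificate.
\end{lem}

The first theorem concerns finite impulse response data in which $L_1$
and $L_2$ have no direct feedthrough.

\begin{thm}\label{thm1}
Let $p,d\ge m\ge2$, $n\ge2$, and $n_0\ge2n-1$. Let
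\[ L_0=\sum_{i=0}^{n_0}L_{0,i}w^i,\qquad
L_1=\sum_{i=1}^{n}L_{1,i}w^i,\qquad
L_2=\sum_{i=1}^{n}L_{2,i}w^i,\]
where the entries of the real coefficient matrices are algebraically
independent over $\mathbb Q$, as they are for almost every choice.
Then (\ref{wp}) holds. If $\gamma_*>\gamma_0$, then no optimal solution
of (\ref{prob}) is rational, and the orders of any sequence in
$\mathbf{RA}\cap\mathcal D$ whose costs tend to $\gamma_*$ tend to
infinity.
\end{thm}

Theorem~\ref{thm1} follows from a statement about perturbations of
arbitrary rational data. Fix $F_0^0,F_1^0,F_2^0\in\mathbf{RA}$ with the
dimensions of $L_0,L_1,L_2$, integers $n_0,n_1,n_2\ge1$, and a real
polynomial $b$ of degree $k$ with all its zeros in $\mathbb D$.
Consider the data
\begin{equation}\label{fam}
L_0=F_0+F_1\diag(a)F_2,\quad L_1=bF_1,\quad L_2=F_2,\qquad
F_i=F_i^0+E_i,
\end{equation}
where $E_i$ is a real polynomial matrix of degree at most $n_i$, and
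$a$ is a vector of $m$ real polynomials of degree less than $k$. Let
$\theta$ be the vector of all coefficients of $E_0,E_1,E_2$ and $a$.

\begin{thm}\label{thm2}
Let $m\ge2$ and $k\ge2$. The set of $\theta$ for which (\ref{wp})
holds, $\gamma_*>\gamma_0$, and (\ref{prob}) has a rational optimal
solution is thin. If $b$ and the $F_i^0$ have coefficients in
$\mathbb Q$, the covering polynomials can be chosen with coefficients
in $\mathbb Q$.
\end{thm}

Both theorems are proved in the Appendix.

The condition $\gamma_*>\gamma_0$ holds on a large open set. Under
(\ref{wp}), both quantities are continuous in $\theta$. For fixed
$F_i$, the bound $\gamma_0$ does not depend on $a$, whereas
$\gamma_*\to\infty$ as $a\to\infty$. So the condition holds for all $a$
outside a bounded set. It also holds in a neighborhood of example
(\ref{meg}), where $F_0=F_2=I$, $F_1=J$, $a_1=a_2=0.5w$, and $b=w^2$.

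Neither $m\ge2$ nor $\gamma_*>\gamma_0$ can be dropped. For $m=1$ the
problem is unstructured, and Section~\ref{exc} gives an open set of
$\theta$ on which $\gamma_*=\gamma_0$ and a constant $Q$ is optimal.
The assumption $k\ge2$ is needed by our proof. We do not know whether
the conclusion holds for $k\le1$.

\section{Appendix}
We prove Lemma~\ref{lem1}, then Theorem~\ref{thm2}, and then deduce
Theorem~\ref{thm1}. Two groups of standard facts are used.

{\sl Semialgebraic sets} \cite{BCR}. Sets defined by first order
formulas in polynomial inequalities are semialgebraic. A semialgebraic
family of non-empty sets has a semialgebraic selection. A semialgebraic
map is real analytic off a nowhere dense semialgebraic set. A
semialgebraic set with empty interior lies in the zero set of a
non-zero polynomial. If the initial data are defined over the real
algebraic numbers, all these objects can be chosen to be so as well.

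{\sl Bundles on $\mathbb P$} \cite{OSS,For}. Let $\mathcal O$ be the
sheaf of holomorphic functions. Every vector bundle is a direct sum of
line bundles $\mathcal O(i)$. The Euler characteristic
$\chi=\text{degree}+\text{rank}$ of coherent sheaves is additive in
exact sequences, equals the length for a torsion sheaf, and is
preserved by the direct image $t_*$ under the map $t=w+1/w$. If the
global sections of a bundle span its generic fiber, then all its
summands have $i\ge0$, and the space of global sections has dimension
$\chi$. Finally, every subspace of $\mathbb R(w)^n$ has a {\sl minimal
basis}: a polynomial basis matrix which has full column rank at every
$w\in\mathbb C$, and whose leading column coefficients are linearly
independent. If its column degrees are $\alpha_i$, it identifies the
corresponding subbundle of $\mathcal O^n$ with
$\bigoplus\mathcal O(-\alpha_i)$.

\subsection{Proof of Lemma~\ref{lem1}}
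By (\ref{c1}), the integral $\int\tr(ZT)$ does not change when $Q$ is
replaced by another element of $\mathcal D$. Its real part is at most
the cost times $\int\|Z\|_1$. Hence (\ref{c2}) implies optimality.

Now let $Q$ be optimal and $\gamma>\gamma_0$. Observe that at no point
$w\in\mathbb T$ is there a matrix $Z_0\ne0$ such that
$\re\tr(Z_0T(w))=\gamma\|Z_0\|_1$ and $L_2(w)Z_0L_1(w)$ has zero
diagonal. Indeed, such a matrix would bound the inner minimum in
(\ref{g0}) below by $\gamma$. In particular, $h\ne0$ for every
certificate.

Allowing complex coefficients in $Q$ does not lower the cost, since
one can average $Q(w)$ with $\overline{Q(\bar w)}$. So $\gamma$ is the
uniform distance from $T$ to the space of all $L_1XL_2$, where $X$ is a
diagonal matrix of complex polynomials. By the Hahn--Banach theorem,
this space is annihilated by a matrix measure $Z_0\,d\tau$, where
$\tau$ is a probability measure and $\|Z_0\|_1=1$,
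$\re\tr(Z_0T)=\gamma$ hold $\tau$-almost everywhere. By the F. and M.
Riesz theorem, the measures $[L_2Z_0L_1]_{i,i}\,d\tau$ are absolutely
continuous, with densities in $wH^1$. The observation above then shows
that $\tau$ has no singular part. If $Z$ is the density of
$Z_0\,d\tau$, then $Z(w)+\overline{Z(\bar w)}$ is a certificate. This
proves the lemma.

We record two consequences of (\ref{c2}). Let
$Z=\sum\lambda_i\phi_i\psi_i'$, with $\lambda_i>0$, be a singular value
decomposition at a point of $\mathbb T$. Then $T\phi_i=\gamma\psi_i$
and $\psi_i'T=\gamma\phi_i'$, so that
\begin{equation}\label{align}
TZ=\gamma(Z'Z)^{1/2},\qquad ZT=\gamma(ZZ')^{1/2}.
\end{equation}
Also, if $\sigma_{\max}(S)\le\gamma$, then expanding
$|\gamma\phi_i'-\psi_i'S|^2$ gives
\begin{equation}\label{conv}
\re\tr\bigl(Z(T-S)\bigr)\ge\frac1{2\gamma}
\sum_i\lambda_i\,|\psi_i'(T-S)|^2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm2}}
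Call $\theta$ {\sl exceptional} when it belongs to the set described
in the theorem. Let $\ell_i$ be the columns of $F_1$, let $c_i$ be the
rows of $F_2$, and put $q_i=a_i+b[Q]_{i,i}$. Then
\[ T=F_0+F_1\diag(q)F_2=F_0+\sum_iq_i\ell_ic_i,\qquad
h_i=\frac bw\,c_iZ\ell_i.\]
Steps 1--4 reduce the theorem to excluding an open set of parameters
on which both $q$ and $Z$ are rational. Step 5 uses convexity to
produce many deformations of $q$, and Steps 6--10 show that there
cannot be so many.

\paragraph{Step 1.}
Fix $N$. Let $A_N$ be the semialgebraic set of $\theta$ for which
(\ref{wp}) holds and the cost attains a minimum
$\gamma(\theta)>\gamma_0$ among the $Q\in\mathbf{RA}\cap\mathcal D$ of
order at most $N$. Select, semialgebraically in $\theta$, a minimizer
$Q$ and minimal bases of the two spaces
\[ \{(x,y):\ Tx=\gamma y\},\qquad
\{(x,y):\ Tx=\gamma y,\ \tilde Ty=\gamma x\}.\]
This is possible because all degrees involved are bounded. Write the
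second basis as $\left[\begin{smallmatrix}v\\u\end{smallmatrix}\right]$.
Let it have $r\ge0$ columns, of degrees $\alpha_1,\dots,\alpha_r$, and
put
\[ \alpha=\sum_i\alpha_i,\qquad \eta=\diag(w^{\alpha_i})\,\tilde u.\]
Since $Tv=\gamma u$ and $\tilde uT=\gamma\tilde v$, the polynomial
matrices $v$ and $\eta$ have rank $r$ at every point of the closed
disc.

Remove a nowhere dense semialgebraic set from $A_N$ to obtain an open
set $A_N^\circ$ with the following properties on each component. The
number $r$ and all degrees are constant. The value $\gamma$ and the
coefficients of the selected objects, written in lowest terms, are
analytic in $\theta$. The gradient $\nabla_a\gamma$ vanishes either
identically or nowhere.

Every exceptional $\theta$ belongs to some $A_N$ for which the
selected $Q$ is optimal. The sets $A_N\setminus A_N^\circ$ are thin,
so it remains to consider $\theta\in A_N^\circ$ for which $T$ has a
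certificate $Z$. Then $\gamma$ is a singular value of $T$ on a set of
positive measure, and so $r\ge1$.

\paragraph{Step 2.}
At such a point, $\nabla_a\gamma\ne0$. Otherwise $\gamma$ is locally
independent of $a$. Replace $a$ by a nearby $a^1$, and let $q^1,T^1$ be
the selected objects. By (\ref{c1}), $\re\int\tr(ZT^1)$ is affine in
$a^1$. It has a local maximum at $a$, so it is constant. Hence $Z$ is a
certificate for $T^1$, and (\ref{align}) gives $ZF_1\diag(q^1-q)=0$.
Choose $a^1_i\ne a_i$ for all $i$. Then $q_i^1\ne q_i$, because they
differ modulo $b$. Thus $ZF_1=0$, contrary to Lemma~\ref{lem1}.

The level set of $\gamma$ through $\theta$ is therefore a smooth
hypersurface. When working on it we divide $F_0$ and $F_1$ by the
constant $\gamma$, and so assume $\gamma=1$. A {\sl variation} is a
tangent vector $\delta$ to this hypersurface at $\theta$, and
$\delta q,\delta T,\dots$ are the derivatives along it. Since
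$\nabla_a\gamma\ne0$, any real polynomial matrices
$\delta F_0,\delta F_1,\delta F_2$ of degree at most one are realized
by some variation. The variations with all $\delta F_i=0$ form a space
$V$, and
\begin{equation}\label{dimV}
\dim V=mk-1.
\end{equation}
The map $\delta\mapsto\delta q$ is injective on $V$, because
$\delta q\equiv\delta a$ modulo $b$.

Every variation satisfies
\begin{equation}\label{dT}
\delta T=\delta F_0+\delta F_1\diag(q)F_2+F_1\diag(q)\delta F_2
+F_1\diag(\delta q)F_2.
\end{equation}
Differentiating $v=\tilde TTv$ and $\eta=\eta T\tilde T$ gives
\begin{align}
(I-\tilde TT)\,\delta v&=(\widetilde{\delta T}\,T+\tilde T\,\delta T)\,v,
\label{dv}\\
\delta\eta\,(I-T\tilde T)&=\eta\,(\delta T\,\tilde T+T\,\widetilde{\delta T}).
\label{deta}
\end{align}
The left kernel of $I-\tilde TT$ is spanned by the rows of $\tilde v$,
and the right kernel of $I-T\tilde T$ by the columns of $u$. So each of
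(\ref{dv}) and (\ref{deta}) has a meromorphic solution if and only if
$\Phi(\delta T)=0$, where
\[ \Phi(X)=\tilde uXv+\tilde v\tilde Xu.\]

\paragraph{Step 3.}
We show that $Z$ is rational. First, the vectors $\delta q$ with
$\delta\in V$ span $\mathbb C(w)^m$ over $\mathbb C(w)$. If not, they
are annihilated by a real polynomial row $f$ whose entries have no
common zero. The map $\delta a\mapsto f\delta a\bmod b$ has rank
$k\ge2$, yet it vanishes on $V$, which has codimension one.

Let $\mathcal R$ be the range of the $\mathbb C(w)$-linear map
\[ \mathcal A:\ \mathbb C(w)^m\to\mathbb C(w)^{r\times r},\qquad
\mathcal A\xi=\tilde uF_1\diag(\xi)F_2v.\]
It is spanned by the matrices $Y=\mathcal A\,\delta q$, $\delta\in V$.
These satisfy $\tilde Y=-Y$, so $\tilde{\mathcal R}=\mathcal R$. For a
constant real matrix $E$, apply $\Phi(\delta T)=0$ to variations with
$\delta F_1=0$, $\delta F_2=0$, and $\delta F_0=E$ or $wE$. This shows
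that $\Phi(E)$ and $\Phi(wE)$ belong to $\mathcal R$. Hence so does
\[ \Phi(E)-w\Phi(wE)=(1-w^2)\,\tilde uEv.\]
Therefore $\mathcal A$ is onto.

The singular value decomposition of $Z$ shows that
$Z=v\Lambda\tilde u$ almost everywhere, with $\Lambda$ Hermitian. Since
$\tr(\Lambda\,\mathcal A\xi)=(w/b)h^T\xi$ and $\mathcal A$ is onto,
there is a non-zero polynomial $f$ with $f\Lambda\in H^1$. The
Hermitian function $|f|^2\Lambda$ then has only finitely many non-zero
Fourier coefficients of negative index, so it is a trigonometric
polynomial. Thus $\Lambda$ and $Z$ are rational, and
$\tilde\Lambda=\Lambda$.

\paragraph{Step 4.}
Let $B_{N,M}$ be the semialgebraic set of $\theta\in A_N^\circ$ for
which $\nabla_a\gamma\ne0$ and $T$ has a rational certificate of order
at most $M$. By Steps 1--3, the exceptional set is covered by the sets
$A_N\setminus A_N^\circ$ and $B_{N,M}$. It suffices to prove that every
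$B_{N,M}$ has empty interior. This also gives the last assertion of the
theorem: in that case all these sets are defined over the real
algebraic numbers, and a polynomial with algebraic coefficients can be
replaced by the product of its conjugates.

Suppose that $B_{N,M}$ contains an open ball $U$. Shrinking $U$, select
$Z$ so that $Z$, $\Lambda$ and $h$, in lowest terms, have constant
degrees and coefficients analytic in $\theta$. If $r=1$, put
\[ P_i=c_iv,\qquad R_i=\eta\ell_i.\]
Shrink $U$ further, so that each of these functions is the zero
function either for all $\theta$ or for none, and the others have a
constant pattern of zeros, including multiplicities and coincidences.
Their zeros then move analytically with $\theta$.

We claim that $Z\ell_i$ cannot be the zero function for all $\theta$ in
an open subset of $U$. Suppose it is. Let $\theta^1,\theta^2$ be
obtained from $\theta$ by changing $c_i$ to the same nearby row
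$\hat c_i$, and $a_i$ to two different nearby polynomials. Since
$Z\ell_i=0$, the certificate $Z$ selected at $\theta$ satisfies
(\ref{c1}) at $\theta^1$, and $\int\tr(ZT^1)=\int\tr(ZT)$. Hence
$\gamma(\theta^1)\ge\gamma(\theta)$. Exchanging the two points gives
equality. So $Z$ is a certificate for $T^1$, and likewise for $T^2$. By
(\ref{align}), $(T^1-T^2)Z=0$, and therefore
$(q_i^1-q_i^2)\hat c_iZ=0$. Thus $\hat c_iZ=0$ for all nearby
$\hat c_i$, which is impossible since $Z\ne0$.

From now on we fix $\theta\in U$ such that $Z\ell_i\ne0$ for all $i$,
and normalize $\gamma=1$.

\paragraph{Step 5.}
We prove that the vectors $\delta q$ with $\delta\in V$ span a space of
dimension at least $2m-r^2$ over $\mathbb C(t)$.

Enlarge $V$ to $V^+=V\times\mathbb R$, of dimension $mk$, by allowing
the certificate to be rescaled. The additional direction has
$\delta q=0$ and $\delta Z=Z$. Take a curve
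$(T_\epsilon,Z_\epsilon)$ tangent to $\delta\in V^+$, along which the
$F_i$ and $\gamma$ are fixed. Apply (\ref{conv}) to $(Z,T)$ with
$S=T_\epsilon$, and to $(Z_\epsilon,T_\epsilon)$ with $S=T$. Adding,
dividing by $\epsilon^2$, and letting $\epsilon\to0$ gives, on
$\mathbb T$,
\begin{equation}\label{mono}
\re\Bigl(\frac wb\,\delta h^T\delta q\Bigr)=\re\tr(\delta Z\,\delta T)
\ge\frac12\sum_i\lambda_i|\psi_i'\,\delta T|^2.
\end{equation}
If the left side vanishes identically, then $Z\,\delta T=0$. In that
case $Z\ell_i\,\delta q_i=0$ for all $i$, and so $\delta q=0$.

Factor $b=b_1b_2$ over the reals with $\deg b_2=2$. Choose
$w_0\in(-1,1)$ such that $b(w_0)\ne0$ and $h(w_0)\ne0$. Consider the
linear map
\begin{equation}\label{eval}
V^+\to\mathbb R^m\times\mathbb R^m\times\mathbb R^{m(k-2)},\qquad
\delta\mapsto\bigl(\delta q(w_0),\ \delta h(w_0),\
\delta q\bmod b_1\bigr).
\end{equation}
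If $\delta$ is in its kernel, then the function
\[ \frac wb\,\delta h^T\delta q\cdot
\frac{w^2\,b_2\tilde b_2}{(w-w_0)^2(1-w_0w)^2}\]
is analytic on the closed disc and vanishes at $0$, so its integral is
zero. The last factor equals $|b_2|^2/|w-w_0|^4>0$ on $\mathbb T$.
Hence (\ref{mono}) forces $\delta q=0$. Then $\delta$ is a pure
rescaling, and $\delta h(w_0)=0$ gives $\delta=0$. Thus (\ref{eval}) is
injective, and therefore bijective. It follows that $2m$ of the pairs
$(\delta q,\delta h)$ are linearly independent over $\mathbb C(w)$, and
hence over $\mathbb C(t)$.

Consider a $\mathbb C(t)$-linear combination of elements of $V^+$ in
which $\delta q=0$. Then $\delta T=0$ and $\widetilde{\delta T}=0$. By
(\ref{dv}), $\delta v=vK$ and $\delta u=uK$ for a rational matrix $K$.
So
\[ \delta Z=vY\tilde u,\qquad
Y=K\Lambda+\delta\Lambda+\Lambda\tilde K=\tilde Y.\]
The matrix $Y$ determines $\delta h$, and the $r$-by-$r$ rational
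matrices with $Y=\tilde Y$ form a space of dimension $r^2$ over
$\mathbb C(t)$. Hence the projection $(\delta q,\delta h)\mapsto\delta q$
lowers the dimension by at most $r^2$, as required.

\paragraph{Step 6.}
Let $\mathcal G$ and $\mathcal G^\sharp$ be the subbundles of
$\mathcal O^{d+p}$ given generically by $y=Tx$ and by $x=\tilde Ty$.
For the bilinear form $x_1^Tx_2-y_1^Ty_2$, the fiber
$\mathcal G^\sharp(w)$ is the orthogonal complement of
$\mathcal G(1/w)$. So the two bundles have the same degree, which we
denote by $-\mu$. Put
\[ \mathcal C=\mathcal O^{d+p}/(\mathcal G+\mathcal G^\sharp).\]
Let $g_z$ be the length of the torsion of $\mathcal C$ at $z$, and let
$g=\sum_{z\in\mathbb P}g_z$. The kernel of
$\mathcal G\oplus\mathcal G^\sharp\to\mathcal O^{d+p}$ has degree
$-\alpha$, so $\deg\mathcal C=2\mu-\alpha$. The dual of $\mathcal C$ is
the bundle spanned generically by the rows of $[\tilde v,\,-\tilde u]$,
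which also has degree $-\alpha$. Hence
\begin{equation}\label{degid}
2\mu=2\alpha+g.
\end{equation}
For $|z|\le1$, the matrix $T$ is holomorphic at $z$, and $\tilde T$ is
holomorphic at $1/z$. This gives the following descriptions, in which
$\xi$ is a holomorphic germ.
\begin{itemize}
\item[(i)] The torsion of $\mathcal C$ at $z$ consists of the classes of
$(0,\xi)$ with $\tilde u\xi=0$.
\item[(ii)] The torsion of $\mathcal C$ at $1/z$ consists of the classes
of $(\xi,0)$ with $\tilde v\xi=0$.
\end{itemize}

A meromorphic $p$-by-$d$ matrix $X$ defines a meromorphic section of
$\mathcal W=\mathrm{Hom}(\mathcal G,\mathcal O^{d+p}/\mathcal G)$ by
$(x,Tx)\mapsto(0,Xx)$. For every variation, $\delta T$ is a holomorphic
section of $\mathcal W$ on all of $\mathbb P$. Indeed, it is the
derivative, modulo $\mathcal G$, of a minimal basis of $\mathcal G$
with constant column degrees.

Let $\mathcal E$ be the rank $m$ bundle of those meromorphic vectors
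$\xi$ for which $F_1\diag(\xi)F_2$ is holomorphic as a section of
$\mathcal W$. Then $\delta q$ is a global section of $\mathcal E$ for
every $\delta\in V$. We claim that
\begin{equation}\label{chiE}
\chi(\mathcal E)\le2\mu+m.
\end{equation}
Let $\mathcal E_i$ be the line bundle formed by the $i$-th coordinates
of germs of $\mathcal E$. Since
$\mathcal E\subset\bigoplus\mathcal E_i$, we have
$\deg\mathcal E\le\sum\deg\mathcal E_i$. At each point, a generic germ
$\xi$ of $\mathcal E$ has $\xi_i$ generating $\mathcal E_i$ for all $i$
at once. The $m$-th exterior power of $F_1\diag(\xi)F_2$ is
$\xi_1\cdots\xi_m$ times a fixed rational matrix, which is non-zero by
(\ref{wp}). We therefore get a non-zero holomorphic map
\[ \mathcal E_1\otimes\dots\otimes\mathcal E_m\to
{\textstyle\bigwedge^m}\mathcal G^*\otimes
{\textstyle\bigwedge^m}(\mathcal O^{d+p}/\mathcal G).\]
Both $\mathcal G^*$ and $\mathcal O^{d+p}/\mathcal G$ are quotients of
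a trivial bundle. Their summands thus have non-negative degrees, adding
up to $\mu$ in each case. So every summand of the target has degree at
most $2\mu$. Hence $\sum\deg\mathcal E_i\le2\mu$, which proves
(\ref{chiE}).

\paragraph{Step 7.}
We now describe local conditions satisfied by all variations. The set
\[ \Delta=\mathbb D\cup\{z\in\mathbb T:\ \mathrm{Im}\,z\ge0\}\]
contains one point from each fiber of $t$. Fix $z\in\Delta$. A
{\sl germ over $t(z)$} means a pair of germs at $z$ and $1/z$, or a
single germ if $z=\pm1$. The operation $G\mapsto\tilde G$ acts on such
germs.

If $r=1$, then
\begin{equation}\label{hform}
h_i=\Lambda\,b\,w^{-\alpha-1}P_iR_i.
\end{equation}
Since $h\ne0$, the number $\nu_z=\min_i\ord_z(P_iR_i)$ is finite, and
it is zero for all but finitely many $z$. Choose integers
$0\le e_i\le\ord_zP_i$ and $0\le f_i\le\ord_zR_i$ with
$e_i+f_i=\nu_z$. If $r\ge2$, put $\nu_z=0$.

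Consider a tuple $(\delta F_0,\delta F_1,\delta F_2,\delta q)$ of
meromorphic germs over $t(z)$, not necessarily coming from a variation,
and define $\delta T$ by (\ref{dT}). Call the tuple {\sl admissible}
when (\ref{dv}) and (\ref{deta}) have solutions $\delta v,\delta\eta$
holomorphic at $z$. If $r=1$, we also require that, for some constant
$\zeta$ and all $i$,
\begin{equation}\label{zeros}
\begin{aligned}
\ord_z(\delta c_i\,v+c_i\,\delta v+\zeta\dot P_i)&\ge e_i,\\
\ord_z(\delta\eta\,\ell_i+\eta\,\delta\ell_i+\zeta\dot R_i)&\ge f_i.
\end{aligned}
\end{equation}
Admissible tuples form a module over the holomorphic germs in the
variable $t$. Every variation is admissible: by the choice of $U$, when
$\nu_z>0$ we can take for $\zeta$ the velocity of the common zero at
$z$.

Let $\mathcal F$ be the space of triples
$\delta F=(\delta F_0,\delta F_1,\delta F_2)$ which are holomorphic at
$z$ and, if $z\ne\pm1$, identically zero near $1/z$. The freedom to
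perturb the data enters the count through the following property.
\begin{itemize}
\item[(P)] For every $\delta F\in\mathcal F$ there is a germ $\delta q$
of $t_*\mathcal E$ such that $(\delta F,\delta q)$ is admissible.
\end{itemize}
To prove it, write each entry $f$ of $\delta F$ as $f=\rho_0+w\rho_1$,
where
\[ \rho_0=\frac{w\tilde f-f/w}{w-1/w},\qquad
\rho_1=\frac{f-\tilde f}{w-1/w}.\]
These are holomorphic germs in $t$, also for $z=0$ and $z=\pm1$. By
Step 2, $\delta F$ is therefore the first part of a combination of
variations with coefficients holomorphic in $t$. This combination is
admissible. Its $\delta q$ is holomorphic at $z$, and so lies in
$\mathcal E$ there. If $z\ne\pm1$, then near $1/z$ we have
$F_1\diag(\delta q)F_2=\delta T$, which is holomorphic in $\mathcal W$.
So $\delta q$ lies in $\mathcal E$ there too.

\paragraph{Step 8.}
On the $t$-sphere, let $\mathcal N_0$ and $\mathcal I$ be the kernel
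and the image of the map
\[ \delta q\mapsto\Phi\bigl(F_1\diag(\delta q)F_2\bigr)\]
defined on $t_*\mathcal E$. By (P), $\mathcal I$ contains $\Phi(X)$
whenever $(X,0,0)\in\mathcal F$. Since $v$ and $\eta$ have rank $r$ at
$z$, the matrix $\eta Xv$ can be any holomorphic germ. Hence
$\mathcal I$ contains the sheaf of all $Y=\tilde Y$ for which
$\diag(w^{\alpha_i})Y$ is holomorphic at all finite $w$. The entry
$[Y]_{i,j}$ is allowed a pole of order $\alpha_i$ at $0$ and of order
$\alpha_j$ at $\infty$, so this sheaf is
\[ \bigoplus_{i<j}t_*\mathcal O(\alpha_i+\alpha_j)\ \oplus\
\bigoplus_i\mathcal O(\alpha_i).\]
Its rank is $r^2$, the largest possible rank of $\mathcal I$.
Therefore $\mathcal N_0$ has rank $2m-r^2$, and
\begin{equation}\label{chiI}
\chi(\mathcal I)\ge r\alpha+\frac{r(r+1)}2.
\end{equation}

\paragraph{Step 9.}
Put $\hat g_z=g_z+g_{1/z}$ for $z\ne\pm1$, and $\hat g_z=g_z$ for
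$z=\pm1$. Define $\mathcal N\subset\mathcal N_0$ by requiring
$(0,\delta q)$ to be admissible at the finitely many $z\in\Delta$ with
$\hat g_z+\nu_z>0$. For a germ of $\mathcal N_0$, equations (\ref{dv})
and (\ref{deta}) have meromorphic solutions. Such a germ therefore
becomes admissible after multiplication by a high power of a local
coordinate. So $\mathcal N$ is a bundle of rank $2m-r^2$. We claim that
the length of $\mathcal N_0/\mathcal N$ over $t(z)$ is at least
\begin{equation}\label{len}
r\hat g_z+\nu_z.
\end{equation}

For $\delta F\in\mathcal F$, let $X$ be the value of (\ref{dT}) with
$\delta q=0$. We can use $X,\delta F_1,\delta F_2$ as independent
coordinates on $\mathcal F$. Let $\mathcal F_0$ be the subspace on
which $\Phi(X)=0$. Property (P) defines a linear map from
$\mathcal F_0$ to the stalk of $\mathcal N_0/\mathcal N$, whose kernel
consists of the $\delta F$ for which $(\delta F,0)$ is admissible. It
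is thus enough to show that admissibility of $(\delta F,0)$ imposes at
least (\ref{len}) independent linear conditions on $\mathcal F_0$.

Because $v$ and $\eta$ have holomorphic one-sided inverses at $z$, the
germs
\[ \xi_1=Xv,\qquad \xi_2=\eta X\]
can be prescribed arbitrarily subject to $\eta\xi_1=0$ and
$\xi_2v=0$. All such choices have $\Phi(X)=0$.

Suppose $z\ne\pm1$, so that $\tilde X=0$ near $z$. Equation (\ref{dv})
reads $\delta v=\tilde T(T\delta v+\xi_1)$. It implies that each column
of $(0,\xi_1)$ belongs to $\mathcal G+\mathcal G^\sharp$ at $z$. By (i),
these are $rg_z$ independent conditions on $\xi_1$. Equation
(\ref{deta}) reads
$\widetilde{\delta\eta}=T(\tilde T\,\widetilde{\delta\eta}+\tilde\xi_2)$
near $1/z$. It implies that each column of $(\tilde\xi_2,0)$ belongs to
$\mathcal G+\mathcal G^\sharp$ at $1/z$. By (ii), these are $rg_{1/z}$
independent conditions on $\xi_2$.

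Suppose $z=\pm1$, and restrict to $\xi_1=0$. Equation (\ref{dv}) reads
$(I-\tilde TT)\delta v=\tilde Xu$. It implies that each column of
$(\tilde Xu,0)$ belongs to $\mathcal G+\mathcal G^\sharp$. Since
$\tilde Xu=\tilde\xi_2\diag(w^{\alpha_i})$, statement (ii) gives $rg_z$
independent conditions.

In both cases we have found $r\hat g_z$ independent conditions on $X$
alone. If $r=1$ and $\nu_z>0$, consider in addition the subspace $X=0$.
There $\delta v$ and $\delta\eta$ must be holomorphic multiples of $v$
and $\eta$, so they do not affect (\ref{zeros}). The $2m$ germs
$\delta c_i\,v$ and $\eta\,\delta\ell_i$ are arbitrary. Allowing for
the free constant $\zeta$, condition (\ref{zeros}) imposes at least
\[ \sum_i(e_i+f_i)-1=m\nu_z-1\ge\nu_z\]
further conditions, since $m\ge2$. This proves the claim.

\paragraph{Step 10.}
The $mk-1$ real symmetric vectors $\delta q$ given by a basis of $V$
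are linearly independent global sections of $\mathcal N$. By Step 5
they span its generic fiber. Hence (\ref{dimV}), (\ref{chiE}),
(\ref{chiI}) and (\ref{len}) give
\begin{equation}\label{count}
mk-1\le\chi(\mathcal N)\le
2\mu+m-r\alpha-\frac{r(r+1)}2-rg-\sum_{z\in\Delta}\nu_z.
\end{equation}
If $r\ge2$, then by (\ref{degid}) the right side is at most $m-3$,
which is impossible.

Let $r=1$. Since $h$ has no poles in the closed disc, (\ref{hform})
gives
\[ \ord_z\Lambda\ge\ord_z\bigl(w^{\alpha+1}/b\bigr)-\nu_z
\qquad(z\in\Delta).\]
The orders of $\Lambda$ over $\mathbb P$ add up to zero, and they agree
at $z$ and $1/z$. Summing with weight $2$ for $z\ne\pm1$, and weight
$1$ for $z=\pm1$, we obtain
\[ \sum_{z\in\Delta}\nu_z\ge\alpha+1-k.\]
Now (\ref{count}) and (\ref{degid}) yield $mk-1\le m+k-2$, that is,
\[ (m-1)(k-1)\le0.\]
This contradicts $m,k\ge2$. So every $B_{N,M}$ has empty interior, and
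Theorem~\ref{thm2} is proved.

\subsection{Proof of Theorem~\ref{thm1}}
Put $b=w^2$, $F_1=L_1/w$, and $F_2=L_2/w$. An $m$-by-$m$ minor of $F_1$
or $F_2$ can vanish on $\mathbb T$ only if its resultant with the
reversed polynomial is zero. This resultant is a polynomial over
$\mathbb Q$ in the coefficients. It is not identically zero, as the
matrix $(2+w^{n-1})I$ shows. So (\ref{wp}) holds.

Choose $a$ so that its $2m$ coefficients are algebraically independent
over the field generated by those of $L_0,L_1,L_2$. Put
$F_0=L_0-F_1\diag(a)F_2$, which has degree at most $n_0$. This change
of coefficients is an invertible polynomial map over $\mathbb Q$, so
the coefficients of $F_0,F_1,F_2,a$ are algebraically independent over
$\mathbb Q$. The data (\ref{fam}) have the same cost function and the
same $\gamma_0$ as the original data. Theorem~\ref{thm2}, with
$F_i^0=0$ and $n_1=n_2=n-1$, shows that there is no rational optimal
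solution when $\gamma_*>\gamma_0$.

Finally, suppose that a minimizing sequence has a subsequence of order
at most $N$. By (\ref{wp}) this subsequence is bounded, so a further
subsequence converges locally uniformly in $\mathbb D$ to an optimal
$Q$. All minors of size $N+1$ of the block Hankel matrix of $Q$ vanish,
being limits of vanishing minors. By Kronecker's theorem $Q$ is
rational, a contradiction.

\subsection{An Open Set with Rational Solutions}\label{exc}
Take $b=w^2$, and let $\theta$ be close to the point
\[ F_0=\frac{1+w}2\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
F_1=F_2=I,\qquad a=0.\]
Let $X$ attain the inner minimum in (\ref{g0}) at $w=1$. By convexity,
$X$ can be chosen real. At the given point the only minimizer is
$X=0$, so $X$ is small for nearby $\theta$.

For $Q\equiv X$, the function
$\omega\mapsto\sigma_{\max}(T(e^{j\omega}))$ is even and uniformly
close to $\cos(\omega/2)$ on $[-\pi,\pi]$. Near $\omega=0$ the largest
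singular value is simple, so the two functions are also close in
$C^2$ there. The maximum is therefore attained at $\omega=0$, which
gives $\|T\|_\infty\le\gamma_0$. Thus $\gamma_*=\gamma_0$, and the
constant matrix $Q$ is optimal, for all $\theta$ in an open set.

\end{document}
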